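\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\va}{\bm{\theta}^{\textsc{va}}}
\newcommand{\au}{\bm{\theta}^{\textsc{au}}}

\title{Version-Aware Forwarding over Dependent Links:\\ Same Version Age, Different Relay Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multi-hop line, relays that fall silent once their latest version is acknowledged attain the best Version Age of Information (VAoI) with the fewest transmissions. The existing analysis of this scheme assumes that links fail independently. We ask what changes when the erasures on the $N$ relay links are arbitrarily dependent within a slot, while remaining independent over time and of the source link. The VAoI distribution at each node and the optimal policies stay the same. The relay update rates do not: they follow from the pairwise correlations by an $O(N^2)$ recursion and are nondecreasing in each correlation. We then study long lines whose links share an erasure probability $q$. When the correlation $\rho(g)$ of two links depends only on their distance $g$, we determine the order of the total update rate, and every growth exponent from $1/2$ to $1$ occurs. If $1/(1-\rho(g))$ has a finite Ces\`aro mean $\kappa$, the rate of relay $n$ is asymptotic to $\sqrt{\kappa/(\pi qn)}$. Although lowering a correlation never hurts, no fixed $\rho$ is asymptotically better than independence. Correlations that vary along the line can beat independence by a constant factor, which is asymptotically at most $\sqrt2$.
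\end{abstract}

\section{Introduction}
Status updates from remote devices often cross a long chain of relays, and every transmission on the way consumes energy and spectrum. Such a network has to be judged both by the freshness of what it delivers and by the work its relays do. The Version Age of Information (VAoI) \cite{gossip} measures the former by counting how many versions a node is behind the source. The relay update rates measure the latter.

Delfani and Pappas \cite{DP} study the two together on a line of erasure links with acknowledgments (ACKs). Their upper-level problem minimizes the VAoI at the destination under a rate constraint at the source. Their lower-level problem minimizes the relay update rates while keeping that VAoI. They obtain the VAoI distribution at every node, and they compute the rates from a Markov chain whose size is exponential in the number $N$ of relays.

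Both calculations assume that different links fail independently. A shared interferer, a common blockage or a randomized access schedule breaks this assumption, even if each link keeps its success probability. This raises a question: \emph{which of the two levels is affected by dependence between links, and which dependence is best?}

We find that only the lower level is affected. The VAoI at a node is determined by the history of one packet, which uses one link per slot. A relay saves work when a newer packet catches an older one and overwrites it. This involves two packets, and it needs slots in which their links behave differently. Two networks can therefore have the same VAoI distribution at every node, while one makes order $\sqrt N$ transmissions per slot and the other makes order $N$.

\subsection{Main Contributions}
Throughout, erasures are independent over time, and the relay links are independent of the source link. The source policy only has to meet a regularity condition, which the policies of \cite{DP} satisfy.
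\begin{itemize}
\item For any success probabilities and any joint law of the relay links, we show that the VAoI distributions and the optimal policies of both levels are unchanged (Theorem~\ref{th:age}).
\item In the same generality, we obtain all update rates from an $O(N^2)$ recursion and prove that they are nondecreasing in every pairwise correlation (Theorem~\ref{th:rec}).
\item For equal success probabilities and correlations that depend only on distance, we bound the total rate on both sides by one explicit expression (Theorem~\ref{th:order}).
\item In that class, we prove that independence is asymptotically optimal among fixed laws. We also find the exact asymptotic constant when $1/(1-\rho(g))$ has a finite mean (Theorem~\ref{th:const}).
\item For equal success probabilities and unrestricted dependence, we show that a constant-factor gain over independence is possible for infinitely many $N$, and that it is asymptotically at most $\sqrt2$ (Theorem~\ref{th:inhom}).
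\end{itemize}

\subsection{Related Works}
For independent links, the hop-by-hop decomposition of age appears in \cite{yates,ayan}, and its VAoI counterpart in \cite{DPconf,DP}. Tripathi, Talak and Modiano \cite{TTM} show that under stationary randomized scheduling, where link activations are dependent, the average age along a route is determined by per-link frequencies. Theorem~\ref{th:age}(a) is a distributional form of their observation. Our main results concern the update rates instead. Besides \cite{DP}, the closest work is that of Sinha et al.\ \cite{sinha}, who compute the peak age in a tandem of independent exponential servers by a recursion on the positions of two packets. We are not aware of earlier results on forwarding rates over dependent links.

Several of our tools are classical. Backward tracing, closed equations for empty intervals, and the $t^{-1/2}$ density of independent coalescing walks come from the theory of interacting particle systems \cite{BG,BBD}. The square-root law for independent links is an instance of that density law. Harris \cite{harris} studied coalescing flows driven by spatially correlated noise through the distance between two points. Our estimates for that distance are discrete relatives of results on Krein strings \cite{kasahara,KW}, and we prove them directly. The comparison in Theorem~\ref{th:rec} is in the spirit of Slepian's inequality \cite{slepian}.

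\section{System Model and Formulation}
We use the slotted line network of \cite{DP}, with source $0$, relays $1,\dots,N$ and destination $N+1$. Node $i$ stores a single version $V_i(t)$, and $V_i(t)=0$ for $t\le0$. In each slot, $V_0$ increases by one with probability $p_g>0$, independently of the past. Let $\mathrm a_i(t)\in\{0,1\}$ indicate a transmission by node $i$, and let $h_i(t)\in\{0,1\}$ indicate that link $i$, from node $i$ to node $i+1$, is open. Then
\begin{equation}\label{eq:dyn}
V_{i+1}(t\!+\!1)=V_{i+1}(t)+\mathrm a_i(t)h_i(t)\big[V_i(t)-V_{i+1}(t)\big].
\end{equation}
In particular, $V_0\ge V_1\ge\dots\ge V_{N+1}$. ACKs arrive without delay or error.

\subsection{Dependent Links}
The vectors $(h_1(t),\dots,h_N(t))$ are i.i.d.\ over $t$. They are independent of version generation, of link $0$ and of the source's randomization. Their common distribution, the \emph{link law}, is arbitrary. We write
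\[
p_i=\Pb(h_i=1)\in(0,1),\qquad r_{ij}=\Pb(h_i=h_j=1).
\]
A superscript $\circ$ refers to independent links with the same $p_i$ and the same source policy.

\subsection{Policies and Metrics}
The source policy $\phi$ uses the source's own history and the ACKs of node $1$. A forwarding policy is \emph{causal} if its actions in slot $t$ depend only on independent randomization and on events before slot $t$, anywhere in the network. The always-update policy $\au$ has $\mathrm a_i(t)=1$. The VAoI-aware policy $\va$ has $\mathrm a_i(t)=\mathbf 1\{V_i(t)>V_{i+1}(t)\}$.

The VAoI at node $i$ is $\Delta_i(t)=V_0(t)-V_i(t)$, and $\bar\Delta_i$ is its expected time average. We denote by $\bar\eta_i$ the expected time average of $\mathrm a_i(t)$ under $\va$, and call
\[
R_N=\bar\eta_1+\dots+\bar\eta_N
\]
the \emph{total update rate}.

We assume throughout that $\phi$ is \emph{regular}: $\bar\Delta_1$ exists and is finite, and the limits
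\[
F(k)=\lim_{T\to\infty}\frac1T\sum_{t<T}\Pb\big(V_1(t)>V_1(t-k)\big)
\]
exist for all $k\ge0$. Under the threshold and randomized policies of \cite{DP}, the increases of $V_1$ form a renewal process. If $\Gamma$ is its inter-renewal time, then $F(k)=\E[\min(k,\Gamma)]/\E[\Gamma]$. These policies and their finite mixtures are therefore regular.

\subsection{Problem Formulation}
Problem $\mathcal P_1$ of \cite{DP} minimizes $\bar\Delta_{N+1}$ over rate-constrained source policies, with the relays using $\au$. Problem $\mathcal P_2$ then minimizes the relay rates subject to keeping that value of $\bar\Delta_{N+1}$. We fix the $p_i$ and study both problems as the link law varies.

\section{VAoI under Dependent Links}
\begin{theorem}\label{th:age}
The following hold for every link law.

(a) Under $\au$ or $\va$, the distribution of $\Delta_n(t)$ is the same as with independent links, for every $n$ and $t$.

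(b) Suppose that a causal forwarding policy has upper limiting average VAoI at the destination at most $\bar\Delta_1+p_g\sum_{i=1}^N1/p_i$, the value under $\au$. Then its lower limiting update rate at each relay $n$ is at least $\bar\eta_n$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:age}.\end{proof}

Part (a) does not use regularity, so $\mathcal P_1$ has the same solution as in \cite{DP}. By part (b), $\va$ still solves $\mathcal P_2$. Dependence can thus affect only the optimal rates $\bar\eta_1,\dots,\bar\eta_N$.

\section{Update Rates under Dependent Links}
Under $\va$, define for $1\le i\le j\le N+1$
\[
u(i,j)=\lim_{T\to\infty}\frac1T\sum_{t<T}\Pb\big(V_i(t)>V_j(t)\big),
\]
so that $\bar\eta_n=u(n,n+1)$. Let $m_1,m_2,\dots$ be independent geometric variables on $\{1,2,\dots\}$ with parameters $p_1,p_2,\dots$.

\begin{theorem}\label{th:rec}
(a) For every link law, these limits exist. They are determined by
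\begin{equation}\label{eq:bdry}
u(i,i)=0,\qquad u(1,j)=\E F(m_1+\dots+m_{j-1}),
\end{equation}
and, for $1\le i<j\le N$,
\begin{multline}\label{eq:rec}
(p_i+p_j-r_{ij})\,u(i+1,j+1)=r_{ij}\,u(i,j)\\
+(p_i-r_{ij})\,u(i,j+1)+(p_j-r_{ij})\,u(i+1,j).
\end{multline}

(b) Let $\tilde u$ solve \eqref{eq:bdry}--\eqref{eq:rec} with numbers $\tilde r_{ij}\in[0,\min(p_i,p_j)]$ in place of $r_{ij}$. These numbers need not come from a link law. If $\tilde r_{ij}\ge r_{ij}$ for all $i<j$, then $\tilde u\ge u$. If $\tilde r_{ij}\le r_{ij}$ for all $i<j$, then $\tilde u\le u$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:rec}.\end{proof}

Given the boundary values, which do not involve the dependence, all rates are found in $O(N^2)$ operations. Part (b) has an immediate consequence.

\begin{corollary}\label{cor:worst}
If all pairwise correlations are nonnegative, then $\bar\eta_n\ge\bar\eta_n^\circ$ for every $n$. All rates are maximized at once by the comonotone law $h_i=\mathbf 1\{U\le p_i\}$, with $U$ uniform on $[0,1]$. For equal $p_i$, this law gives $R_N=N\bar\eta_1$.
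\end{corollary}

\section{Long Lines}
From now on $p_i=p$ for all $i\ge1$, and $q=1-p$. Since $\bar\eta_n$ involves only links $0,\dots,n$, we take the link law to be defined on an infinite sequence $h_1,h_2,\dots$. The law is \emph{homogeneous} if the correlation coefficient of $h_i$ and $h_{i+g}$ is a function $\rho(g)$ of the distance alone. In that case $r_{i,i+g}=p-c(g)$, where
\[
c(g)=pq\,(1-\rho(g)).
\]

\subsection{A Variational Formula}
For use with Theorem~\ref{th:rec}(b), we allow any sequence $c(g)\in[0,\min(p,q)]$. Let $\tilde u$ be the solution of \eqref{eq:bdry}--\eqref{eq:rec} for $\tilde r_{i,i+g}=p-c(g)$, and put $\mu(g)=p/c(g)\in[1,\infty]$.

The \emph{gap chain} is a Markov chain on $\{0,1,\dots\}$, stopped at $0$, some of whose steps are marked as \emph{advances}. From $g\ge1$ it moves as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Probability & $p-c(g)$ & $c(g)$ & $c(g)$ & $q-c(g)$\\
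\midrule
Next state & $g$ & $g+1$ & $g-1$ & $g$\\
Advance & yes & yes & no & no\\
\bottomrule
\end{tabular}
\end{center}
It describes the distance between two stored packets traced back in time. An advance is a step in which the upstream one moves toward the source. Let $J$ be the total number of advances and $G_0$ the initial state. Let $G_m$ be the state just after the $m$th advance, with $G_m=0$ if $J<m$. Subscripts on $\Pb$ and $\E$ give the initial state. Define
\[
s_n=\Pb_1(J\ge n-1),\qquad b(g)=u(1,1+g).
\]
For $0<z<1$, write $\nabla f(g)=f(g-1)-f(g)$ and
\[
\mathcal E(f)=\sum_{g\ge1}z^{g-1}\Big[\frac{(\nabla f(g))^2}{1-z}+\mu(g)f(g)^2\Big],
\]
with the convention $\infty\cdot0=0$.

\begin{lemma}\label{lem:var}
(a) The function $b$ is nondecreasing, $b(1)=\bar\eta_1>0$, and $b(g)\to1$. Moreover, $\tilde u(n,n+g)=\E_g\,b(G_{n-1})$. Hence
\begin{equation}\label{eq:sandwich}
\bar\eta_1s_n\le\tilde u(n,n+1)\le s_n .
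\end{equation}

(b) We have
\[
L(z):=\sum_{n\ge2}z^{n-2}s_n=\min_f\mathcal E(f),
\]
where $f$ ranges over nonincreasing sequences in $[0,1]$ with $f(0)=1$. The minimum is attained at $f_*(g)=\E_g[z^J]$.

(c) If $k^{-1}\sum_{g\le k}\mu(g)\to\bar\mu<\infty$, then
\[
\tilde u(n,n+1)\sim\sqrt{\bar\mu/(\pi n)}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{ap:var}.\end{proof}

For independent links $\mu\equiv1/q$, so $\bar\eta_n^\circ\sim(\pi qn)^{-1/2}$ and $R_N^\circ\sim2\sqrt{N/(\pi q)}$.

\subsection{Growth of the Total Update Rate}
\begin{theorem}\label{th:order}
For a homogeneous link law, let
\[
\Psi_N=\min_{k\in\{1,2,\dots\}}\Big\{\frac Nk+\frac1q\sum_{g=1}^{k-1}\frac1{1-\rho(g)}\Big\}.
\]
Then $\frac14\bar\eta_1\Psi_N\le R_N\le3\Psi_N$ for every $N\ge2$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:order}.\end{proof}

The factor $\bar\eta_1$ does not depend on $N$ or $\rho$, so the bounds also apply when the correlation is tuned to the length of the line.

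\begin{corollary}\label{cor:ex}
Fix $p$ and the source policy, and consider homogeneous laws.

(a) For fixed $\rho$, $R_N=o(N)$ if and only if $\rho(g)<1$ for all $g\ge1$.

(b) If $\rho(g)=e^{-g/\ell}$, then, uniformly in $\ell\ge1$,
\[
R_N=\Theta\big(\sqrt N+\ell\ln(1+N/\ell)\big).
\]

(c) For each $\alpha\in[1/2,1]$, some law has $R_N=\Theta(N^\alpha)$.
\end{corollary}
\begin{proof}See Appendix~\ref{ap:order}.\end{proof}

By part (b), a correlation length up to order $\sqrt N/\ln N$ leaves the order of the total rate unchanged.

\subsection{The Exact Constant and Optimality of Independence}
Theorem~\ref{th:rec} suggests looking for negative correlations. Along a homogeneous line, however, they cannot be chosen freely. By Herglotz's theorem, $\rho(g)=\int\cos(g\omega)\,\nu(d\omega)$ for a symmetric probability measure $\nu$ on the circle, the spectral measure. This constraint rules out any gain of leading order.

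\begin{theorem}\label{th:const}
Fix a homogeneous link law.

(a) If the limit
\[
\kappa=\lim_{k\to\infty}\frac1k\sum_{g=1}^k\frac1{1-\rho(g)}
\]
exists and is finite, then
\[
\bar\eta_n\sim\sqrt{\frac{\kappa}{\pi qn}},\qquad \frac{R_N}{R_N^\circ}\to\sqrt\kappa .
\]
This applies whenever $\sup_{g\ge1}\rho(g)<1$. Under that condition $\kappa\ge1$, with equality if and only if $\nu$ has no atoms.

(b) With no condition on $\rho$,
\[
\liminf_{n\to\infty}\bar\eta_n/\bar\eta_n^\circ\ge1 .
\]

(c) If node $1$ receives a new version in every slot, then for every $\rho$ and every $z\in(0,1)$,
\[
\sum_{n\ge1}z^{n-1}\bar\eta_n\ \ge\ \sum_{n\ge1}z^{n-1}\bar\eta_n^\circ-\frac1{2q}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{ap:const}.\end{proof}

Correlations that decay to zero, however slowly, give $\kappa=1$. Periodic patterns give $\kappa>1$, even when neighboring links are negatively correlated. The sums in (c) are the expected total rates of a line of geometric length. On such a line with a saturated source, homogeneous dependence saves at most $1/(2q)$ transmissions per slot, whatever the mean length.

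\subsection{Correlations That Vary along the Line}
Homogeneity cannot be dropped from Theorem~\ref{th:const}(b). Near relay $m$, consecutive packets are typically of order $\sqrt m$ hops apart. A law that starts there can put its unavoidable positive correlations at shorter distances, which are seldom used.

\begin{theorem}\label{th:inhom}
Fix $p$ and the source policy. Let $R_N^{\min}$ be the infimum of $R_N$ over all link laws with $p_i=p$. Then
\[
\sqrt{\max(p,q)}\ \le\ \liminf_{N\to\infty}\frac{R_N^{\min}}{R_N^\circ}\ <\ 1 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{ap:inhom}.\end{proof}

\section{Numerical Results}
The values in this section are evaluations of the formulas above.

\subsection{A Short Line}
Take the default network of \cite{DP}, with $N=4$, $p_g=0.3$ and $(p_0,\dots,p_4)=(0.7,0.8,0.55,0.95,0.8)$, and let the source use threshold $1$. The boundary values $u(1,2),\dots,u(1,5)$ are $0.315$, $0.607$, $0.727$ and $0.822$. The first agrees with the closed form for $\bar\eta_1$ in \cite{DP}. Recursion \eqref{eq:rec} gives the following rates.
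\begin{center}
\begin{tabular}{lccccc}
\toprule
Link law & $\bar\eta_1$ & $\bar\eta_2$ & $\bar\eta_3$ & $\bar\eta_4$ & $R_4$\\
\midrule
Independent & 0.315 & 0.392 & 0.226 & 0.260 & 1.193\\
Comonotone & 0.315 & 0.406 & 0.235 & 0.272 & 1.229\\
\bottomrule
\end{tabular}
\end{center}
By Corollary~\ref{cor:worst}, no dependence among these four links raises the total rate by more than about $3\%$.

\subsection{Long Lines}
The effect is much larger on long lines. Suppose that all links are blocked together with probability $1-\beta$, and otherwise succeed independently with probability $\gamma<1$. Then $p=\beta\gamma$ and $\kappa=(1-\beta\gamma)/(1-\gamma)$. For $\beta=0.8$ and $\gamma=0.99$, the independent model predicts the VAoI exactly but underestimates the total rate by an asymptotic factor of $4.56$.

Next, let a fair coin make either the even or the odd links available in each slot, and let available links succeed independently with probability $\gamma<1$. Neighboring links are never open together. Nevertheless $\kappa=(1-\gamma/2)^2/(1-\gamma)>1$, and $\gamma=0.9$ gives a factor of $1.74$.

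\section{Conclusion}
Dependence between relay links within a slot leaves the VAoI distributions and the optimal policies intact, but it can move the total update rate from order $\sqrt N$ to order $N$. The rates are monotone in the pairwise correlations. Even so, independence is asymptotically best among fixed homogeneous laws. We have not determined the best constant in Theorem~\ref{th:inhom}, or whether Theorem~\ref{th:const}(c) has an analogue for each fixed length. Dependence over time lies outside our model.

\appendices
\section{Proof of Theorem \ref{th:age}}\label{ap:age}
(a) Extend the i.i.d.\ link vectors to negative times. Under either policy, \eqref{eq:dyn} holds with $\mathrm a_i(t)$ replaced by $1$, for all $i\ge1$ and all integers $t$. Define the \emph{trace} from $(n,t)$ by
\[
X_0=n,\qquad X_{k+1}=X_k-h_{X_k-1}(t-k-1),
\]
and stop it at the step $\tau^{(n)}$ at which it reaches $1$. The value $V_{X_k}(t-k)$ is constant along the trace, so
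\begin{equation}\label{eq:trace}
V_n(t)=V_1(t-\tau^{(n)}).
\end{equation}
Each step reads one coordinate of a link vector that has not been read before. Hence $\tau^{(n)}$ is distributed as $m_1+\dots+m_{n-1}$ under every link law. It is independent of the processes $V_0$ and $V_1$, which proves (a).

(b) Let $V_i$ and $\Delta_i$ refer to the given policy, and $V_i^{\textsc{va}}$ to $\va$ with the same source and link outcomes. Induction on $t$ gives $V_i\le V_i^{\textsc{va}}$.

For $t\le T$ we have $\E\Delta_{N+1}(t)\ge\E\Delta_{N+1}(T)-p_g(T-t)$. Since $\sum_{t<T}\E\Delta_{N+1}(t)=O(T)$, it follows that $\E\Delta_{N+1}(T)=O(\sqrt T)$. Thus $\E V_i(T)=p_gT+o(T)$ for every $i$, under both policies.

Put $I_i(T)=\sum_{t<T}\E[(1-\mathrm a_i(t))(V_i(t)-V_{i+1}(t))]$. By causality, $h_i(t)$ is independent of $(\mathrm a_i(t),V_i(t),V_{i+1}(t))$. Summing the expectation of \eqref{eq:dyn} gives
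\[
\sum_{t<T}\E[V_i(t)-V_{i+1}(t)]=\frac{\E V_{i+1}(T)}{p_i}+I_i(T).
\]
Therefore
\[
\frac1T\sum_{t<T}\E\Delta_n(t)=\bar\Delta_1+\sum_{i=1}^{n-1}\Big(\frac{p_g}{p_i}+\frac{I_i(T)}T\Big)+o(1).
\]
The same identity holds for $\va$ with $I_i=0$. The hypothesis, at $n=N+1$, forces $I_i(T)=o(T)$ for all $i$. Subtracting the two identities then shows that $\E[V_n^{\textsc{va}}-V_n]$ has time average zero for every $n$. Finally, in every slot,
\begin{multline*}
\mathbf 1\{V_n^{\textsc{va}}>V_{n+1}^{\textsc{va}}\}\le\mathrm a_n+(1-\mathrm a_n)(V_n-V_{n+1})\\
+(V_n^{\textsc{va}}-V_n).
\end{multline*}
Indeed, if the left side is $1$ and the last term is $0$, then $V_n>V_{n+1}$. Averaging proves (b).\hfill$\square$

\section{Proof of Theorem \ref{th:rec}}\label{ap:rec}
(a) The traces from $(i,t)$ and $(j,t)$ move by at most one node per step and coincide after they meet. Hence $\tau^{(i)}\le\tau^{(j)}$. Their joint law does not depend on $t$, and they are independent of $V_1$. By \eqref{eq:trace} and dominated convergence, $u(i,j)$ exists and equals $\E F(\tau^{(j)}-\tau^{(i)})$. This gives \eqref{eq:bdry}.

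Now condition the event $\{V_{i+1}(t+1)>V_{j+1}(t+1)\}$ on $(h_i(t),h_j(t))$. The outcomes $(1,1)$, $(1,0)$, $(0,1)$ and $(0,0)$ turn it into the corresponding event at time $t$ for the pairs $(i,j)$, $(i,j+1)$, $(i+1,j)$ and $(i+1,j+1)$. Averaging over $t$ and moving the last term to the left gives \eqref{eq:rec}. Induction on $i+j$ shows that the solution is unique.

(b) For $i<j$, let
\[
D(i,j)=u(i,j)+u(i\!+\!1,j\!+\!1)-u(i,j\!+\!1)-u(i\!+\!1,j).
\]
Because $V_i\ge V_{i+1}\ge V_j\ge V_{j+1}$, the same combination of indicators equals $\mathbf 1\{V_i>V_{i+1}=V_j>V_{j+1}\}$. Hence $D(i,j)\ge0$. The difference $e=\tilde u-u$ vanishes on the boundary, and subtracting the two recursions gives
\begin{multline}\label{eq:diff}
(p_i+p_j-\tilde r_{ij})\,e(i+1,j+1)=\tilde r_{ij}\,e(i,j)\\
+(p_i-\tilde r_{ij})\,e(i,j+1)+(p_j-\tilde r_{ij})\,e(i+1,j)\\
+(\tilde r_{ij}-r_{ij})D(i,j).
\end{multline}
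The coefficient on the left is positive, and the coefficients of $e$ on the right are nonnegative. Both claims follow by induction on $i+j$.\hfill$\square$

\section{Proof of Lemma \ref{lem:var}}\label{ap:var}
(a) The function $F$ is nondecreasing. If $V_1(t)=V_1(t-k)$, then $\Delta_1(t)\ge V_0(t)-V_0(t-k)$. Markov's inequality gives
\[
1-F(k)\le\Pb\big(\mathrm{Bin}(k,p_g)\le kp_g/2\big)+\frac{2\bar\Delta_1}{kp_g}\to0.
\]
Also $F(k)\le kF(1)$, so $F(1)>0$. The claims about $b$ now follow from \eqref{eq:bdry}. By first-step analysis, $\E_g\,b(G_{n-1})$ satisfies the recursion and boundary conditions of $\tilde u(n,n+g)$. Since $b(0)=0$ and $\Pb_1(G_{n-1}>0)=s_n$, we obtain \eqref{eq:sandwich}.

(b) Let $g_0$ be the first $g$ with $c(g)=0$, or $\infty$ if there is none. The chain descends one state at a time, so $f_*$ is nonincreasing. It vanishes from $g_0$ on, where $J=\infty$. For $1\le g<g_0$, first-step analysis gives
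\begin{equation}\label{eq:EL}
\nabla f_*(g)-z\nabla f_*(g+1)=(1-z)\mu(g)f_*(g).
\end{equation}
Moreover, $L(z)=(1-\E_1[z^J])/(1-z)=\nabla f_*(1)/(1-z)$.

For bounded sequences $f$ and $v$, summation by parts yields
\begin{multline}\label{eq:parts}
\sum_{g\ge1}z^{g-1}f(g)\big[\nabla v(g)-z\nabla v(g+1)\big]\\
=f(0)\nabla v(1)-\sum_{g\ge1}z^{g-1}\nabla f(g)\nabla v(g).
\end{multline}
Let $\mathcal E(\cdot,\cdot)$ be the bilinear form of $\mathcal E$. From \eqref{eq:EL} and \eqref{eq:parts}, every bounded $f$ that vanishes from $g_0$ on satisfies
\begin{equation}\label{eq:orth}
\mathcal E(f,f_*)=f(0)L(z).
\end{equation}
This covers $f_*$ and every admissible $f$ with $\mathcal E(f)<\infty$. Hence $\mathcal E(f_*)=L(z)$ and $\mathcal E(f)-L(z)=\mathcal E(f-f_*)\ge0$.

(c) For a constant $\mu\equiv\lambda>0$, equation \eqref{eq:EL} is solved by $x_\lambda^g$, where $x_\lambda\in(0,1)$ satisfies
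\[
(1-x_\lambda)(1-zx_\lambda)=(1-z)\lambda x_\lambda .
\]
The algebra in (b) shows that the minimum of $\mathcal E$ is then $L_\lambda(z)=(1-x_\lambda)/(1-z)$. As $z\uparrow1$,
\begin{equation}\label{eq:x}
1-x_\lambda\sim\sqrt{\lambda(1-z)}.
\end{equation}

Fix $0<\varepsilon<\bar\mu$, and choose $C$ with $|\sum_{g\le k}(\mu(g)-\bar\mu)|\le C+\varepsilon k$ for all $k$. For admissible $f$, the sequence $z^{g-1}f(g)^2$ is at most $1$ and decreases to $0$. Abel summation gives
\[
\Big|\sum_g(\mu(g)-\bar\mu)z^{g-1}f(g)^2\Big|\le C+\varepsilon\sum_gz^{g-1}f(g)^2 .
\]
Thus $L_{\bar\mu-\varepsilon}-C\le L\le L_{\bar\mu+\varepsilon}+C$, and $L(z)\sim\sqrt{\bar\mu/(1-z)}$. Karamata's theorem \cite[Sec.~XIII.5, Thm.~5]{feller} states that a nonnegative monotone sequence whose generating function is asymptotic to $A(1-z)^{-1/2}$ is itself asymptotic to $A/\sqrt{\pi n}$. So $s_n\sim\sqrt{\bar\mu/(\pi n)}$.

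It remains to account for the source. All $c(g)$ are positive, because $\bar\mu<\infty$. From any state in $\{1,\dots,K\}$, the chain reaches $0$ without an advance with probability at least $\prod_{g\le K}c(g)$. For fixed $K$, therefore,
\[
\Pb_1(1\le G_{n-1}\le K)\le\frac{s_n-s_{n+1}}{\prod_{g\le K}c(g)}=o(s_n).
\]
By (a), $(b(K)-o(1))s_n\le\tilde u(n,n+1)\le s_n$. Let $K\to\infty$.\hfill$\square$

\section{Proofs of Theorem \ref{th:order} and Corollary \ref{cor:ex}}\label{ap:order}
Take $z=1-1/N$ and put
\[
S=\sum_{n\le N}s_n,\qquad \Lambda=\sum_{n\ge1}z^{n-1}s_n=1+zL(z).
\]
Since $s_n$ is nonincreasing and $\sum_nz^{n-1}=N$,
\[
\Lambda-S=\sum_{n\ge1}\big(z^{n-1}-\mathbf 1\{n\le N\}\big)(s_n-s_N)\le0 .
\]
Chebyshev's sum inequality gives $\Lambda\ge(1-z^N)S\ge(1-e^{-1})S$. By \eqref{eq:sandwich}, it is enough to prove $\Psi_N/4\le S\le3\Psi_N$.

\emph{Upper bound.} The test sequences $f(g)=\max(1-g/k,0)$ give $L(z)\le\Psi_N$. Also $\Psi_N\ge2$, because $N\ge2$ and $\mu\ge1$. Hence $S\le(1+\Psi_N)/(1-e^{-1})\le3\Psi_N$.

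\emph{Lower bound.} Let $y(g)=z^gf_*(g)$, and let $k$ be the first index with $y(k)\le1/2$. Then $1\le k\le g_0$. Multiplying \eqref{eq:EL} by $z^{g-1}$ and summing gives, for $1\le j\le k$,
\begin{equation}\label{eq:flux}
Nz^{j-1}\nabla f_*(j)+\sum_{g=1}^{j-1}z^{g-1}\mu(g)f_*(g)=L(z).
\end{equation}
All terms are nonnegative. Taking $j=k$ shows that $\sum_{g<k}\mu(g)\le2L(z)$. We have $L(z)\le\Lambda$, since $(1-z)L(z)\le1$. Equation \eqref{eq:flux} also gives, for $j\le k$,
\[
y(j\!-\!1)-y(j)=z^j\nabla f_*(j)+\frac{y(j-1)}N\le\frac\Lambda N .
\]
Summing over $j\le k$ yields $N/k\le2\Lambda$. Therefore $\Psi_N\le4\Lambda\le4S$, which proves the theorem.

We turn to the corollary.

(a) If $\rho(g)=1$ for some $g\ge1$, then $\Psi_N\ge N/g$. Otherwise $\limsup\Psi_N/N\le1/k$ for every $k$.

(b) This correlation is realized by a stationary two-state Markov chain along the line. Since $\max(1,1/x)\le1/(1-e^{-x})\le1+1/x$,
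\[
\Psi_N=\Theta\Big(\min_k\{N/k+k-1+\ell\ln k\}\Big).
\]
For every $k$ we have $N/k+k-1\ge\sqrt N$ and $N/k+\ell\ln k\ge\ell\ln(k+N/\ell)$. The choice $k=\lceil\min(\sqrt N,N/\ell)\rceil$ gives the matching upper bound.

(c) The independent and comonotone laws give the endpoints. Otherwise let $\beta=\alpha/(1-\alpha)>1$. In each slot, draw an integer $K$ with $\Pb(K>j)=2^{-\beta j}$ for $j\ge0$. Give each residue class of links modulo $2^K$ one common Bernoulli$(p)$ state, independently across classes. If $2^j$ is the largest power of two dividing $g$, then $1-\rho(g)=2^{-\beta j}$. Hence
\[
(k/2)^\beta\le\sum_{g\le k}\frac1{1-\rho(g)}\le\sum_{j\le\log_2k}\frac k{2^j}2^{\beta j}=O(k^\beta),
\]
and $\Psi_N=\Theta(N^{\beta/(1+\beta)})=\Theta(N^\alpha)$.\hfill$\square$

\section{Proof of Theorem \ref{th:const}}\label{ap:const}
Write $\langle\cdot\rangle$ for the Ces\`aro mean over $g\ge1$. The sequence $\rho^j$ consists of the Fourier coefficients of the convolution power $\nu^{*j}$, so $\langle\rho^j\rangle=\nu^{*j}(\{0\})$. In particular,
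\[
\langle\rho\rangle=\nu(\{0\})\ge0,\qquad\langle\rho^2\rangle=\sum_\omega\nu(\{\omega\})^2 .
\]
By polynomial approximation, $\langle\chi(\rho)\rangle$ exists for every continuous function $\chi$ on $[-1,1]$.

(a) The asymptotics follow from Lemma~\ref{lem:var}(c) with $\bar\mu=\kappa/q$. If $\rho_*=\sup_{g\ge1}\rho(g)<1$, then $\kappa$ exists by the preceding remark. The identity $1/(1-\rho)=1+\rho+\rho^2/(1-\rho)$ gives
\[
\langle\rho\rangle+\frac{\langle\rho^2\rangle}2\le\kappa-1\le\langle\rho\rangle+\frac{\langle\rho^2\rangle}{1-\rho_*}.
\]
Thus $\kappa\ge1$, with equality exactly when $\nu$ has no atoms.

(b) Put $\tilde\rho=\min(\rho,1/2)$. The sequence $pq(1-\tilde\rho)$ lies in $(0,\min(p,q)]$, and Theorem~\ref{th:rec}(b) gives $\bar\eta_n\ge\tilde u(n,n+1)$ for the corresponding $\tilde u$. The mean $\langle1/(1-\tilde\rho)\rangle$ exists and is finite. It is at least $1$, since $1/(1-\tilde\rho)\ge1+\rho$. Apply Lemma~\ref{lem:var}(c).

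(c) Here $b(g)=1$ for $g\ge1$, so $\bar\eta_n=s_n$. The two sums in the statement are $1+zL$ and $1+zL^\circ$. Let $x=x_{1/q}$ and $f^\circ(g)=x^g$. Completing squares gives
\begin{align*}
(\nabla f_*)^2&\ge2\nabla f_*\nabla f^\circ-(\nabla f^\circ)^2,\\
\mu f_*^2&\ge\big[2f_*f^\circ-(1-\rho)(f^\circ)^2\big]/q .
\end{align*}
The second inequality also holds where $\rho(g)=1$, because $f_*(g)=0$ there. Summing, we obtain
\[
L\ge2\mathcal E^\circ(f_*,f^\circ)-\mathcal E^\circ(f^\circ)+\frac1{qz}\sum_{g\ge1}\rho(g)(zx^2)^g .
\]
By \eqref{eq:orth} for independent links, the first two terms add up to $L^\circ$. For $0<y<1$,
\[
1+2\sum_{g\ge1}\rho(g)y^g=\int\frac{1-y^2}{1-2y\cos\omega+y^2}\,\nu(d\omega)\ge0 .
\]
Hence $zL\ge zL^\circ-1/(2q)$.\hfill$\square$

\section{Proof of Theorem \ref{th:inhom}}\label{ap:inhom}
\emph{Lower bound.} Every link law has $r_{ij}\ge p-\min(p,q)$. By Theorem~\ref{th:rec}(b), $\bar\eta_n\ge\tilde u(n,n+1)$, where $\tilde u$ corresponds to $c\equiv\min(p,q)$ and does not depend on the law. Lemma~\ref{lem:var}(c) gives
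\[
\frac{\tilde u(n,n+1)}{\bar\eta_n^\circ}\to\sqrt{\frac{pq}{\min(p,q)}}=\sqrt{\max(p,q)} .
\]
Summing over $n$ proves the bound.

\emph{Construction.} Fix $\omega>0$ and a small $a>0$, both chosen below. Let $m$ be large and $z=1-1/m$. In each slot, draw $U$ uniformly from $[0,2\pi]$. Given $U$, let the links be independent. Link $i$ is open with probability $p$ if $i<m$, and with probability
\[
p+\sqrt{2apq}\,\cos\big(\omega i/\sqrt m+U\big)
\]
if $i\ge m$. All marginals equal $p$. A link with index below $m$ is independent of all others. Two later links at distance $g\ge1$ have correlation $\rho(g)=a\cos(\omega g/\sqrt m)$. Let $c$, $\mu$ and $f_*$ correspond to this $\rho$.

\emph{An exact expression for the change.} The difference $e=u-u^\circ$ satisfies $e(i,j)=0$ for $i\le m$. Define the bounded sequence
\[
H(g)=\sum_{k\ge0}z^k\,e(m+k,m+k+g),
\]
for which $H(0)=0$. For independent links, \eqref{eq:rec} reads $qD^\circ(i,j)=u^\circ(i,j)-u^\circ(i+1,j+1)$. Consequently,
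\begin{align*}
B_m(g)&:=q\sum_{k\ge0}z^{k+1}D^\circ(m+k,m+k+g)\\
&=u^\circ(m,m\!+\!g)-\frac1m\sum_{k\ge0}z^ku^\circ(m\!+\!k,m\!+\!k\!+\!g)
\end{align*}
lies in $[0,1]$. Apply \eqref{eq:diff} at $(i,j)=(m+k,m+k+g)$, with the independent law as the reference. Multiplying by $z^{k+1}/c(g)$ and summing over $k\ge0$ gives
\begin{multline*}
(1-z)\mu(g)H(g)-\nabla H(g)+z\nabla H(g+1)\\
=\mu(g)\rho(g)B_m(g).
\end{multline*}
Now multiply by $z^{g-1}f_*(g)$ and sum over $g\ge1$. By \eqref{eq:parts}, the left side becomes $(1-z)\mathcal E(H,f_*)+H(1)$. The first term vanishes by \eqref{eq:orth}. Thus
\begin{equation}\label{eq:H}
H(1)=\sum_{g\ge1}z^{g-1}f_*(g)\mu(g)\rho(g)B_m(g).
\end{equation}

\emph{Scaling.} For independent links, the gap chain is a symmetric random walk with step variance $2pq$, stopped at $0$. Each step is an advance with probability $p$, so $i$ advances take $(1+o(1))i/p$ steps in probability. Suppose that $i/m\to1+t$ and $g/\sqrt m\to y>0$. Donsker's theorem, the reflection principle and Lemma~\ref{lem:var}(a) give
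\[
u^\circ(i,i+g)\to\operatorname{erf}\Big(\frac y{2\sqrt{q(1+t)}}\Big).
\]
By dominated convergence, $B_m(g)\to B(y)$, where
\[
B(y)=\int_0^\infty\!e^{-t}\Big[\operatorname{erf}\Big(\frac y{2\sqrt q}\Big)-\operatorname{erf}\Big(\frac y{2\sqrt{q(1+t)}}\Big)\Big]dt .
\]

Next, write \eqref{eq:EL} as
\[
f_*(g)=\frac{f_*(g-1)+zf_*(g+1)}{1+z+(1-z)\mu(g)} .
\]
On bounded nonnegative sequences with value $1$ at $0$, the right side is an order-preserving contraction in the supremum norm, and it decreases with $\mu$. We have $\lambda_-\le\mu\le\lambda_+$, where $\lambda_\pm=1/(q(1\mp a))$. Hence
\[
x_{\lambda_+}^g\le f_*(g)\le x_{\lambda_-}^g ,
\]
and $x_{1/q}^g$ lies between the same bounds. By \eqref{eq:x}, $\sum_gx_\lambda^g\sim\sqrt{m/\lambda}$. Since $|\rho B_m|\le a$, replacing $f_*(g)\mu(g)$ by $x_{1/q}^g/q$ changes \eqref{eq:H} by at most $(Ca^2+o(1))\sqrt m$, where $C$ depends only on $p$. What remains is a Riemann sum with an exponentially decaying bound. Therefore
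\[
\limsup_{m\to\infty}\frac{H(1)}{\sqrt m}\le\frac aq\int_0^\infty\!\cos(\omega y)e^{-y/\sqrt q}B(y)\,dy+Ca^2 .
\]

\emph{Choice of the parameters.} The even function $e^{-|y|/\sqrt q}B(|y|)$ is bounded, continuous and integrable. It is zero at the origin and positive elsewhere. If its Fourier transform were nonnegative, Fourier inversion would place its maximum at the origin. So the integral above is negative for some $\omega>0$. Fix such an $\omega$, and then take $a$ small enough to make the right side negative. There is then $\delta>0$ with $H(1)\le-\delta\sqrt m$ for all large $m$.

Let $\mathsf N\ge m$ be a random integer with $\Pb(\mathsf N\ge m+k)=z^k$. Then
\[
\E[R_{\mathsf N}-R_{\mathsf N}^\circ]=\sum_{k\ge0}z^k(\bar\eta_{m+k}-\bar\eta^\circ_{m+k})=H(1).
\]
Since $R_N^\circ=O(\sqrt N)$ and $\E\mathsf N<2m$, we have $\E R_{\mathsf N}^\circ\le C'\sqrt m$ for a constant $C'$. Hence $\E[R_{\mathsf N}-(1-\delta/C')R^\circ_{\mathsf N}]\le0$, and some $N\ge m$ satisfies $R_N\le(1-\delta/C')R_N^\circ$. As $m$ can be arbitrarily large, the strict upper bound follows.\hfill$\square$

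\end{document}
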